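\documentclass[a4paper]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage[]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qad}{Q^{\mathrm{ad}}}
\newcommand{\wto}{\rightharpoonup}

\title[Coefficient Control without $H$-Convergence]
{Coefficient Control of an Obstacle Problem without $H$-Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We study the optimal control of a symmetric matrix coefficient in an obstacle
  problem with constant obstacle and bounded load on a planar, Gr\"oger-regular
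  domain. Simon and Wollner used $H$-convergence to show that global minimizers
  of regularized problems converge strongly, along a subsequence, to a solution
  of a limiting optimality system.

  We give a short proof that needs no homogenization theory. Subtracting an
  explicit matrix of rank at most one from the weak limit of the controls gives
  an admissible control that produces the limit state at no greater cost, and
  this forces strong convergence. We also prove strong $L^2$-convergence of the
  obstacle multipliers. The adjoint multipliers converge weakly in $H^{-1}$,
  and an example shows that their previously stated weak convergence in
  Lebesgue spaces can fail.
\end{abstract}

\maketitle

\section{Introduction}
The solution of an obstacle problem, see, e.g.,~\cite{KS}, does not in general
depend on the data in a G\^ateaux differentiable way~\cite{Mignot}. A classical
route to optimality conditions for its control is therefore to penalize the
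obstacle, differentiate the penalized problem, and pass to the limit, see,
e.g.,~\cite{Barbu,SchielaWachsmuth}. If the control is the coefficient $q$ of
the operator, the last step meets a further difficulty: the flux $q\nabla u$ is
not continuous under weak convergence of $q$ and $\nabla u$.

For matrix valued controls with an $L^2$ cost, Simon and Wollner~\cite{SW}
overcame this difficulty, following an announcement in~\cite{Hehl}. They work
on a planar Gr\"oger-regular domain with constant obstacle and bounded load.
Their main result is the strong convergence of a subsequence of regularized
global minimizers~\cite[Theorem~4.4]{SW}, together with the resulting optimality
system~\cite[4.5--4.8]{SW}. Their proof, the only one we know of, builds on the
work of Deckelnick and Hinze~\cite{DH} for linear equations. It uses the
compactness theorem for $H$-convergence~\cite{MT,Allaire}, the symmetry of
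$H$-limits, their comparison with weak limits, and the lower semicontinuity of
the cost under $H$-convergence.

Here, we prove this result without any of these tools. An $H$-limit describes
the limit state for all right hand sides at once. The control problem only asks
for an admissible coefficient that produces \emph{one} given limit state and is
no larger in norm than the weak limit $q$ of the controls. Such a coefficient is
\[
  \tilde q = q - \frac{d\otimes d}{d\cdot\nabla u},
\]
where $d$ is the difference between $q\nabla u$ and the weak limit of the
fluxes. Checking this takes one test function and the discriminant of a
quadratic polynomial. The remaining steps become shorter as well. One truncation
replaces the state estimates in~\cite[Lemmas~3.4, 3.5, 3.7]{SW}, a difference
quotient replaces the implicit function theorem, and no $L^1$ bound on the
adjoint multiplier is needed. Beyond textbook material, we only use Gr\"oger's
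$W^{1,p}$ estimate~\cite{Groger}, which is also used in~\cite{SW}.

Several ingredients have a history. That only one gradient and one flux matter
for a single state equation is a known idea in optimal design, due to
Raitums~\cite{Raitums} and Tartar~\cite{Tartar}, see also~\cite{Pedregal}. Our
test function gives the simplest case of the div-curl lemma, and the quadratic
inequality is of the kind used for the elementary bounds on $H$-limits,
see~\cite{MT,Allaire}. Algebraically, $\tilde q$ is the symmetric rank-one update
of quasi-Newton methods~\cite{NW}. Deducing strong convergence from the
convergence of optimal values is the strategy of~\cite{DH,SW}. Our contribution
is to show that the explicit competitor $\tilde q$ suffices for this strategy.

Two assertions of~\cite{SW} on the multipliers need separate attention; neither
is used for the optimality system. Strong $L^2$-convergence of the obstacle
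multipliers is stated in~\cite[Corollary~4.5]{SW}, where the argument gives
convergence in $H^{-1}$. We prove the statement as printed. Weak
$L^s$-convergence, $1\le s<2$, of the adjoint multipliers to a limit in $L^2$ is
stated in~\cite[Corollary~4.8]{SW}. This is the one assertion we do not
reproduce: we show that it is false in general, and prove weak convergence in
$H^{-1}$ instead.

Section~\ref{sec:problem} states the problem and constructs $\tilde q$.
Section~\ref{sec:reg} provides bounds, existence and optimality conditions for
the regularized problem. The main result is proved in Section~\ref{sec:limit},
and Section~\ref{sec:mult} settles the two assertions on the multipliers.

\section{The Control Problem and a Rank-One Correction}\label{sec:problem}
Throughout, $\Omega\subset\R^2$ is a bounded domain, regular in the sense of
Gr\"oger~\cite{Groger}. We fix $u_d\in L^2(\Omega)$, $f\in L^\infty(\Omega)$ and
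real numbers $\alpha>0$, $\psi<0$ and $0<q_{\min}<q_{\max}$. We write
$\|\cdot\|$ and $(\cdot,\cdot)$ for $L^2$ norms and scalar products, using the
Frobenius product $A:B$ on matrices, and $\langle\cdot,\cdot\rangle$ for the
pairing of $H^{-1}(\Omega)$ with $H^1_0(\Omega)$. With $\preccurlyeq$ the
semidefinite order, let
\begin{align*}
  K &= \{v\in H^1_0(\Omega) \mid v\ge\psi \text{ a.e.}\},\\
  \Qad &= \{q\in L^2(\Omega;\R^{2\times2}_{\mathrm{sym}}) \mid
    q_{\min}I\preccurlyeq q\preccurlyeq q_{\max}I \text{ a.e.}\}.
\end{align*}
Requiring $v\ge\psi$ quasi everywhere gives the same set $K$. The problem
of~\cite{SW} is
\begin{equation}\label{eq:P}\tag{$\mathrm{P}$}
  \begin{aligned}
    \min_{q\in\Qad,\,u\in K}\ & J(q,u)=\frac12\|u-u_d\|^2+\frac\alpha2\|q\|^2\\
    \text{s.t. }\ & (q\nabla u,\nabla(v-u))\ge(f,v-u)\quad\forall v\in K.
  \end{aligned}
\end{equation}
For each $q\in\Qad$, the variational inequality has a unique solution
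$u=S_\infty(q)$, see~\cite{KS}. If $u\in H^1_0(\Omega)$ and
$\lambda\in L^2(\Omega)$ satisfy
\begin{equation}\label{eq:cc}
  -\nabla\cdot(q\nabla u)=f+\lambda,\qquad u\ge\psi,\qquad \lambda\ge0,\qquad
  (\lambda,u-\psi)=0,
\end{equation}
then $u=S_\infty(q)$, because $(\lambda,v-u)=(\lambda,v-\psi)\ge0$ for $v\in K$.

Gr\"oger's theorem~\cite{Groger} provides an exponent $\widehat p>2$, depending
only on $\Omega$, $q_{\min}$ and $q_{\max}$, with the following property. If
$2\le s<\widehat p$, $q\in\Qad$, and $v\in H^1_0(\Omega)$ solves
$-\nabla\cdot(q\nabla v)=g\in L^2(\Omega)$, then
\begin{equation}\label{eq:groger}
  v\in W^{1,s}_0(\Omega),\qquad \|v\|_{W^{1,s}(\Omega)}\le C_s\|g\|,
\end{equation}
with $C_s$ independent of $q$ and $g$.

\begin{remark}\label{rem:products}
  The set $\Qad$ is convex, weakly sequentially compact in $L^2$, and bounded in
  $L^\infty$. Let $q_k\in\Qad$ and $w\in L^2(\Omega;\R^2)$. If $q_k\wto q$ in
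  $L^2$, then this convergence is also weak$*$ in $L^\infty$, so $q_kw\wto qw$
  in $L^2$. If $q_k\to q$ in $L^2$, then $q_kw\to qw$ in $L^2$ by dominated
  convergence. In the latter case, it follows that $w_k\to w$ implies
  $q_kw_k\to qw$, and $w_k\wto w$ implies $q_kw_k\wto qw$, all in $L^2$.
\end{remark}

The following lemma takes the place of $H$-convergence.

\begin{lemma}\label{lem:rankone}
  Let $q_k\in\Qad$, $u_k\in H^1_0(\Omega)$ and $g_k\in L^2(\Omega)$ satisfy
  $-\nabla\cdot(q_k\nabla u_k)=g_k$. Assume that $q_k\wto q$ and $g_k\wto g$ in
  $L^2$, and $u_k\wto u$ in $H^1_0(\Omega)$. Then there is $\tilde q\in\Qad$ with
  \[
    -\nabla\cdot(\tilde q\nabla u)=g\qquad\text{and}\qquad\|\tilde q\|\le\|q\|.
  \]
  If $q_k\to q$ strongly in $L^2$, then $u_k\to u$ strongly in $H^1_0(\Omega)$
  and one can take $\tilde q=q$.
\end{lemma}
\begin{proof}
  Put $z_k=u-u_k$, so that $\nabla z_k\wto0$ and, by Rellich's theorem,
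  $z_k\to0$ in $L^2$. Along a subsequence, $q_k\nabla z_k$ has a weak limit $d$
  in $L^2$. Then $q_k\nabla u_k\wto q\nabla u-d$, and hence
  \begin{equation}\label{eq:flux}
    -\nabla\cdot(q\nabla u-d)=g.
  \end{equation}
  Let $0\le\varphi\in C_c^\infty(\Omega)$. Testing the equation for $u_k$ with
  $\varphi z_k$ gives
  \[
    (q_k\nabla u_k,\varphi\nabla z_k)
    =(g_k,\varphi z_k)-(q_k\nabla u_k,z_k\nabla\varphi)\to0.
  \]
  By the symmetry of $q_k$, it follows that
  \[
    (q_k\nabla z_k,\varphi\nabla z_k)
    =(q_k\nabla z_k,\varphi\nabla u)-(q_k\nabla u_k,\varphi\nabla z_k)
    \to(d,\varphi\nabla u).
  \]
  For $\xi\in\R^2$, we integrate the inequality
  \[
    q_k(\xi+\nabla z_k)\cdot(\xi+\nabla z_k)
    \ge q_{\min}\bigl(|\xi|^2+2\,\xi\cdot\nabla z_k\bigr)
  \]
  against $\varphi$ and pass to the limit. As $\varphi\ge0$ is arbitrary,
  \[
    (q-q_{\min}I)\xi\cdot\xi+2\,d\cdot\xi+d\cdot\nabla u\ge0
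  \]
  holds outside one null set for all rational $\xi$, and by continuity for all
  $\xi$. Taking $\xi=0$ shows $\delta:=d\cdot\nabla u\ge0$. Replacing $\xi$ by
  $t\xi$, $t\in\R$, and taking the discriminant shows
  \begin{equation}\label{eq:discr}
    (d\cdot\xi)^2\le\delta\,(q-q_{\min}I)\xi\cdot\xi\qquad\forall\xi\in\R^2.
  \end{equation}
  In particular, $d=0$ where $\delta=0$. Set $n=d/\sqrt\delta$ where $\delta>0$
  and $n=0$ elsewhere, and define
  \[
    \tilde q=q-n\otimes n.
  \]
  By~\eqref{eq:discr}, $q_{\min}I\preccurlyeq\tilde q\preccurlyeq q$, so
  $\tilde q\in\Qad$. Further, $\tilde q\nabla u=q\nabla u-d$,
  so~\eqref{eq:flux} is the asserted equation, and
  $|q|^2-|\tilde q|^2=(q+\tilde q)n\cdot n\ge0$ gives the bound on the norm.

  If $q_k\to q$ strongly, then $q_k\nabla u\to q\nabla u$ in $L^2$, and for the
  whole sequence
  \[
    q_{\min}\|\nabla z_k\|^2\le(q_k\nabla z_k,\nabla z_k)
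    =(q_k\nabla u,\nabla z_k)-(g_k,z_k)\to0.
  \]
  Thus $d=0$ and $\tilde q=q$.
\end{proof}

\section{The Regularized Problem}\label{sec:reg}
For $0<\gamma<\infty$, the obstacle is replaced by a penalty term, which gives
\begin{equation}\label{eq:Pg}\tag{$\mathrm{P}_\gamma$}
  \begin{aligned}
    \min_{q\in\Qad,\,u\in H^1_0(\Omega)}\ & J(q,u)\\
    \text{s.t. }\ & -\nabla\cdot(q\nabla u)=f+\beta_\gamma(\psi-u).
  \end{aligned}
\end{equation}

\begin{assumption}\label{ass:beta}
  Each $\beta_\gamma\in C^1(\R)$ has a Lipschitz continuous derivative and
  satisfies $\beta_\gamma(x)=\gamma\max(0,x)$ for
  $x\notin(0,\frac1{2\gamma})$. With a constant $c$ independent of $\gamma$,
  \[
    0\le\beta_\gamma'(x)\le2\gamma\quad\text{and}\quad
    \beta_\gamma(x)\le c\,x\,\beta_\gamma'(x)\qquad\forall x\in\R.
  \]
\end{assumption}

This holds for $\beta_\gamma=\gamma\operatorname{max}_\gamma$ with every smoothed
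maximum admitted in~\cite[Assumption~3.1]{SW}; the term $r(\gamma;u)$ used there
is $-\beta_\gamma(\psi-u)$. The state equation of~\eqref{eq:Pg} is the Euler
equation of a strictly convex, coercive functional, and so has a unique solution
$u=S_\gamma(q)$. We put
\[
  j_\gamma(q)=J(q,S_\gamma(q))\quad\text{for }0<\gamma\le\infty,
  \qquad M=\max(1,\|f\|_{L^\infty(\Omega)}),
\]
and write $\lesssim$ for inequalities up to a constant independent of $\gamma$
and of the control. All bounds on the state come from one truncation in the
manner of Stampacchia.

\begin{lemma}\label{lem:bounds}
  Let $0<\gamma<\infty$, $q\in\Qad$, $u=S_\gamma(q)$ and
  $\lambda=\beta_\gamma(\psi-u)$. Then, for each $s\in[2,\widehat p)$,
  \[
    u\ge\psi-\frac M\gamma,\qquad 0\le\lambda\le M,\qquad
    \|u\|_{W^{1,s}_0(\Omega)}\lesssim1.
  \]
\end{lemma}
\begin{proof}
  Since $\psi<0$, the function $w=\max(0,\psi-M/\gamma-u)$ lies in
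  $H^1_0(\Omega)$. Where $w>0$, we have $\lambda\ge M\ge-f$ and
  $\nabla w=-\nabla u$. Hence $0\le(f+\lambda,w)=-(q\nabla w,\nabla w)$, so
  $w=0$. By monotonicity, $0\le\lambda\le\beta_\gamma(M/\gamma)=M$. The last
  bound follows from~\eqref{eq:groger}.
\end{proof}

We can now treat limits of feasible points for fixed and for growing penalty
parameters together.

\begin{lemma}\label{lem:limit}
  Let either $\gamma_k=\gamma\in(0,\infty)$ for all $k$, or
  $0<\gamma_k<\infty$ and $\gamma_k\to\gamma=\infty$. Let $q_k\in\Qad$,
  $u_k=S_{\gamma_k}(q_k)$ and $\lambda_k=\beta_{\gamma_k}(\psi-u_k)$. Along a
  subsequence, $q_k\wto q$ and $\lambda_k\wto\lambda$ in $L^2$, and $u_k\wto u$
  in $H^1_0(\Omega)$. For any such subsequence, the following holds.
  \begin{enumerate}
  \item[(a)] There is $\tilde q\in\Qad$ with $u=S_\gamma(\tilde q)$ and
    \begin{equation}\label{eq:lsc}
      j_\gamma(\tilde q)\le J(q,u)\le\liminf_{k\to\infty}J(q_k,u_k).
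    \end{equation}
    If $\gamma=\infty$, then $(\tilde q,u,\lambda)$ satisfies~\eqref{eq:cc}.
  \item[(b)] If $q_k\to q$ in $L^2$, then $u_k\to u$ in $H^1_0(\Omega)$ and
    \textup{(a)} holds with $\tilde q=q$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The subsequence exists by Lemma~\ref{lem:bounds}, and $u_k\to u$ in $L^2$.
  Lemma~\ref{lem:rankone} gives $\tilde q\in\Qad$ with
  $-\nabla\cdot(\tilde q\nabla u)=f+\lambda$ and $\|\tilde q\|\le\|q\|$. If
  $\gamma<\infty$, then $\lambda=\beta_\gamma(\psi-u)$, since $\beta_\gamma$ is
  Lipschitz continuous. If $\gamma=\infty$, we obtain~\eqref{eq:cc} by passing
  to the limit in
  \[
    u_k\ge\psi-\frac M{\gamma_k},\qquad\lambda_k\ge0,\qquad
    |(\lambda_k,u_k-\psi)|\le\frac{M^2|\Omega|}{\gamma_k},
  \]
  where the last bound holds because $\lambda_k=0$ on $\{u_k\ge\psi\}$. In both
  cases $u=S_\gamma(\tilde q)$, and~\eqref{eq:lsc} follows from
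  $\|\tilde q\|\le\|q\|\le\liminf\|q_k\|$. Part~(b) is the last statement of
  Lemma~\ref{lem:rankone}.
\end{proof}

\begin{corollary}\label{cor:existence}
  For every $0<\gamma<\infty$, Problem~\eqref{eq:Pg} has a global minimizer.
\end{corollary}
\begin{proof}
  Apply~\eqref{eq:lsc} to a minimizing sequence.
\end{proof}

The optimality conditions of~\eqref{eq:Pg} follow from the usual adjoint
calculation.

\begin{proposition}\label{prop:opt}
  Let $(\bar q_\gamma,\bar u_\gamma)$ be a global minimizer of~\eqref{eq:Pg} and
  put $b_\gamma=\beta_\gamma'(\psi-\bar u_\gamma)$. Let
  $\bar p_\gamma\in H^1_0(\Omega)$ be the unique solution of
  \begin{equation}\label{eq:adj}
    -\nabla\cdot(\bar q_\gamma\nabla\bar p_\gamma)+b_\gamma\bar p_\gamma
    =\bar u_\gamma-u_d.
  \end{equation}
  Then
  \begin{equation}\label{eq:grad}
    \alpha(\bar q_\gamma,q-\bar q_\gamma)
    -((q-\bar q_\gamma)\nabla\bar u_\gamma,\nabla\bar p_\gamma)\ge0
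    \qquad\forall q\in\Qad.
  \end{equation}
\end{proposition}
\begin{proof}
  As $0\le b_\gamma\le2\gamma$, the Lax--Milgram lemma applies
  to~\eqref{eq:adj}. Put $h=q-\bar q_\gamma$ and
  $w=S_\gamma(\bar q_\gamma+th)-\bar u_\gamma$ for $0<t\le1$, with $\gamma$
  fixed. Subtracting the state equations gives, for $v\in H^1_0(\Omega)$,
  \[
    (\bar q_\gamma\nabla w,\nabla v)
    +\bigl(\beta_\gamma(\psi-\bar u_\gamma)
      -\beta_\gamma(\psi-\bar u_\gamma-w),v\bigr)
    =-t\,(h\nabla(\bar u_\gamma+w),\nabla v).
  \]
  For $v=w$ the second term is nonnegative, so $\|\nabla w\|=O(t)$ by
  Lemma~\ref{lem:bounds}. Since $\beta_\gamma'$ is Lipschitz continuous, the
  difference of the penalty terms equals $b_\gamma w$ up to an error of $L^2$
  norm $O(\|w\|_{L^4(\Omega)}^2)=O(t^2)$. Taking $v=\bar p_\gamma$ and
  using~\eqref{eq:adj}, we get
  $(\bar u_\gamma-u_d,w)=-t(h\nabla\bar u_\gamma,\nabla\bar p_\gamma)+O(t^2)$.
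  Therefore
  \[
    0\le j_\gamma(\bar q_\gamma+th)-j_\gamma(\bar q_\gamma)
    =t\bigl[\alpha(\bar q_\gamma,h)
      -(h\nabla\bar u_\gamma,\nabla\bar p_\gamma)\bigr]+O(t^2).
  \]
  Divide by $t$ and let $t\to0$.
\end{proof}

The associated multipliers are
\[
  \bar\lambda_\gamma=\beta_\gamma(\psi-\bar u_\gamma),\qquad
  \bar\mu_\gamma=b_\gamma\bar p_\gamma,
\]
with the sign of $\bar\lambda_\gamma$ chosen to match~\eqref{eq:cc}. The energy
estimate for the adjoint controls both of the remaining complementarity terms.

\begin{lemma}\label{lem:adjoint}
  In the situation of Proposition~\ref{prop:opt},
  \[
    \|\nabla\bar p_\gamma\|\lesssim1,\qquad
    \|\bar\lambda_\gamma\bar p_\gamma\|
    \lesssim\|(\bar u_\gamma-\psi)\bar\mu_\gamma\|\lesssim\gamma^{-1/2}.
  \]
\end{lemma}
\begin{proof}
  Testing~\eqref{eq:adj} with $\bar p_\gamma$ and using Lemma~\ref{lem:bounds}
  gives $\|\nabla\bar p_\gamma\|\lesssim1$ and
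  $(b_\gamma\bar p_\gamma,\bar p_\gamma)\lesssim1$. Hence
  $\|\bar\mu_\gamma\|^2\le2\gamma(b_\gamma\bar p_\gamma,\bar p_\gamma)
  \lesssim\gamma$. Where $\bar\mu_\gamma\ne0$, we have
  $0<\psi-\bar u_\gamma\le M/\gamma$, which yields the last estimate. The middle
  one follows from $0\le\bar\lambda_\gamma\le c\,(\psi-\bar u_\gamma)b_\gamma$.
\end{proof}

\section{Limiting Optimality Conditions}\label{sec:limit}
We keep the setting of Section~\ref{sec:problem} and Assumption~\ref{ass:beta}.
Let $\gamma_k\to\infty$, let $(\bar q_k,\bar u_k)$ be any global minimizer
of~\eqref{eq:Pg} for $\gamma=\gamma_k$, and denote its adjoint and multipliers by
$\bar p_k$, $\bar\lambda_k$ and $\bar\mu_k$. The first part of the main result
is the convergence theorem~\cite[Theorem~4.4]{SW}. Its proof also shows
that~\eqref{eq:P} has a solution.

\begin{theorem}\label{thm:conv}
  There are a global minimizer $(\bar q,\bar u)$ of~\eqref{eq:P},
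  $\bar p\in H^1_0(\Omega)$ and $\bar\lambda\in L^2(\Omega)$ such that, along a
  subsequence,
  \begin{subequations}\label{eq:conv}
    \begin{align}
      \bar q_k&\to\bar q &&\text{in }L^s(\Omega;\R^{2\times2}_{\mathrm{sym}})
        \text{ for all }2\le s<\infty,\label{eq:conv:q}\\
      \bar u_k&\to\bar u &&\text{in }W^{1,s}_0(\Omega)
        \text{ for all }2\le s<\widehat p,\label{eq:conv:u}\\
      \bar p_k&\wto\bar p &&\text{in }H^1_0(\Omega),\label{eq:conv:p}\\
      \bar\lambda_k&\wto\bar\lambda &&\text{in }L^2(\Omega).\label{eq:conv:l}
    \end{align}
  \end{subequations}
  Moreover, $J(\bar q_k,\bar u_k)\to J(\bar q,\bar u)$, and
  $(\bar q,\bar u,\bar\lambda)$ satisfies~\eqref{eq:cc}.
\end{theorem}
\begin{proof}
  Take a subsequence with weak limits $\bar q$, $\bar u$, $\bar\lambda$ and a
  control $\tilde q$ as in Lemma~\ref{lem:limit}(a). For any fixed $q\in\Qad$,
  Lemma~\ref{lem:limit}(b), applied to the constant sequence $q$ along arbitrary
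  subsequences, gives $S_{\gamma_k}(q)\to S_\infty(q)$. By~\eqref{eq:lsc} and
  the optimality of $\bar q_k$,
  \begin{equation}\label{eq:chain}
    \begin{aligned}
      j_\infty(\tilde q)\le J(\bar q,\bar u)
      &\le\liminf_{k\to\infty}J(\bar q_k,\bar u_k)\\
      &\le\limsup_{k\to\infty}J(\bar q_k,\bar u_k)
      \le\lim_{k\to\infty}j_{\gamma_k}(q)=j_\infty(q).
    \end{aligned}
  \end{equation}
  The choice $q=\tilde q$ shows $J(\bar q_k,\bar u_k)\to J(\bar q,\bar u)$. As
  $\bar u_k\to\bar u$ in $L^2$ and $\alpha>0$, this means
  $\|\bar q_k\|\to\|\bar q\|$. Hence $\bar q_k\to\bar q$ strongly in $L^2$.

  By Lemma~\ref{lem:limit}(b), $\bar u_k\to\bar u=S_\infty(\bar q)$ in
  $H^1_0(\Omega)$ and $(\bar q,\bar u,\bar\lambda)$ satisfies~\eqref{eq:cc}.
  Since $q$ in~\eqref{eq:chain} is arbitrary, $(\bar q,\bar u)$ is a global
  minimizer. The controls are bounded in $L^\infty$ and the states in every
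  $W^{1,s}_0(\Omega)$ with $s<\widehat p$, so H\"older's inequality upgrades the
  convergences to~\eqref{eq:conv:q} and~\eqref{eq:conv:u}. By
  Lemma~\ref{lem:adjoint}, a further subsequence satisfies~\eqref{eq:conv:p}.
\end{proof}

Since $\widehat p>2$, \eqref{eq:conv:u} implies $\bar u_k\to\bar u$ in
$C(\overline\Omega)$, with $\bar u=0$ on $\partial\Omega$. Thus the contact set
$A=\{\bar u=\psi\}$ is a compact subset of $\Omega$. A functional
$\mu\in H^{-1}(\Omega)$ with support in $A$ acts on any $v\in H^1(\Omega)$ by
$\langle\mu,v\rangle:=\langle\mu,\varphi v\rangle$, where
$\varphi\in C_c^\infty(\Omega)$ is any function equal to $1$ near $A$. We need
this convention because $\bar u-\psi$ does not vanish on the boundary. The second
part of the main result is the optimality system.

\begin{theorem}\label{thm:system}
  Along any subsequence as in Theorem~\ref{thm:conv},
  \begin{align*}
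    \bar q_k\nabla\bar u_k\to\bar q\nabla\bar u,\qquad
    \bar q_k\nabla\bar p_k&\wto\bar q\nabla\bar p
      &&\text{in }L^2(\Omega;\R^2),\\
    \nabla\bar u_k\otimes\nabla\bar p_k&\wto\nabla\bar u\otimes\nabla\bar p
      &&\text{in }L^t(\Omega;\R^{2\times2})\text{ for some }t>1,\\
    \bar\mu_k&\wto\bar\mu&&\text{in }H^{-1}(\Omega),
  \end{align*}
  where $\bar\mu$ is supported in $A$. The limits satisfy
  \begin{subequations}\label{eq:sys}
    \begin{gather}
      -\nabla\cdot(\bar q\nabla\bar u)=f+\bar\lambda,\qquad\bar u\ge\psi,\qquad
        \bar\lambda\ge0,\qquad(\bar\lambda,\bar u-\psi)=0,\label{eq:sys:state}\\
      -\nabla\cdot(\bar q\nabla\bar p)=\bar u-u_d-\bar\mu
        \quad\text{in }H^{-1}(\Omega),\label{eq:sys:adj}\\
      \bar\lambda\,\bar p=0\ \text{ a.e.},\qquad
        \langle\bar\mu,\bar u-\psi\rangle=0,\label{eq:sys:compl}\\
      \int_\Omega(\alpha\bar q-\nabla\bar u\otimes\nabla\bar p):(q-\bar q)\,dx
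        \ge0\qquad\forall q\in\Qad.\label{eq:sys:grad}
    \end{gather}
  \end{subequations}
\end{theorem}
\begin{proof}
  Condition~\eqref{eq:sys:state} is part of Theorem~\ref{thm:conv}. The two
  fluxes converge by Remark~\ref{rem:products}. The outer products converge
  by~\eqref{eq:conv:u} and~\eqref{eq:conv:p}, with
  $\frac1t=\frac12+\frac1s$ for any $s\in(2,\widehat p)$. By~\eqref{eq:adj},
  \[
    \bar\mu_k=\bar u_k-u_d+\nabla\cdot(\bar q_k\nabla\bar p_k)
    \wto\bar u-u_d+\nabla\cdot(\bar q\nabla\bar p)=:\bar\mu
    \quad\text{in }H^{-1}(\Omega),
  \]
  which is~\eqref{eq:sys:adj}. On a compact subset of $\Omega\setminus A$, we
  have $\bar u_k>\psi$ and thus $\bar\mu_k=0$ for large $k$. Hence $\bar\mu$ is
  supported in $A$.

  Next, $\bar p_k\to\bar p$ in $L^2$, and
  $\varphi(\bar u_k-\psi)\to\varphi(\bar u-\psi)$ in $H^1_0(\Omega)$ for every
  $\varphi\in C_c^\infty(\Omega)$. Lemma~\ref{lem:adjoint} therefore gives
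  \[
    (\bar\lambda,|\bar p|)=\lim_{k\to\infty}(\bar\lambda_k,|\bar p_k|)=0,\qquad
    \langle\bar\mu,\varphi(\bar u-\psi)\rangle
    =\lim_{k\to\infty}(\bar\mu_k,\varphi(\bar u_k-\psi))=0,
  \]
  proving~\eqref{eq:sys:compl}. Finally,
  $(q-\bar q_k)\nabla\bar u_k\to(q-\bar q)\nabla\bar u$ strongly in $L^2$, so we
  may pass to the limit in~\eqref{eq:grad} and obtain~\eqref{eq:sys:grad}.
\end{proof}

\begin{remark}
  Both theorems apply to every subsequence of $(\gamma_k)$, so they describe all
  limit points. Since strong $L^2$-convergence in $\Qad$ implies $H$-convergence
  and $H$-limits are unique, they also show that $H$-accumulation points of
  $(\bar q_k)$ exist and are all globally optimal, as stated
  in~\cite[Theorem~4.3]{SW}.
\end{remark}

\section{Convergence of the Multipliers}\label{sec:mult}
The proof of the convergence theorem and of the optimality system is complete.
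It remains to decide the two additional assertions on the multipliers. Both
answers rest on the following locality property. Its proof is an energy version
of the quadratic growth estimate for obstacle problems with measurable
coefficients, for which see Blank and Hao~\cite{BH}.

\begin{lemma}\label{lem:local}
  Let $q\in\Qad$ and $0\le w\in H^1(\Omega)$. If the distribution
  $g=-\nabla\cdot(q\nabla w)$ belongs to $L^1(\Omega)$ and is bounded from above,
  then $g=0$ a.e.\ on $Z=\{w=0\}$.
\end{lemma}
\begin{proof}
  Almost every $x_0\in Z$ is a density point of $Z$ and a Lebesgue point of $g$.
  For small discs $B_r$ centered at such a point, put
  \[
    \varepsilon(r)=r^{-1}|B_r\setminus Z|^{1/2},\qquad
    E(r)=r^{-2}\|\nabla w\|_{L^2(B_r)},
  \]
  so that $\varepsilon(r)\to0$ as $r\to0$. Constants $C$ below are independent
  of $r$. For small $r$, $w$ vanishes on at least half of $B_r$. Also,
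  $\nabla w=0$ a.e.\ on $Z$. The Sobolev--Poincar\'e inequality in the plane and
  the Cauchy--Schwarz inequality give
  \begin{equation}\label{eq:poincare}
    \|w\|_{L^2(B_r)}\le C\|\nabla w\|_{L^1(B_r)}\le Cr^3\varepsilon(r)E(r).
  \end{equation}
  Let $\eta_r(x)=\eta((x-x_0)/r)$, where $0\le\eta\le1$ is smooth, has compact
  support in the unit disc, and equals $1$ for $|x|\le\frac12$. As $g$ is bounded
  from above, $(q\nabla w,\nabla v)\le C\int_\Omega v\,dx$ holds, by density, for
  all $0\le v\in H^1_0(\Omega)$. The choice $v=\eta_r^2w$ and Young's inequality
  yield
  \[
    \|\nabla w\|_{L^2(B_{r/2})}\le C\bigl(r^{-1}\|w\|_{L^2(B_r)}+r^2\bigr).
  \]
  With~\eqref{eq:poincare}, we get
  $E(r/2)\le C\varepsilon(r)E(r)+C\le\frac12E(r)+C$ for all $r\le r_0$, if $r_0$
  is small. Thus $E$ is bounded along $r=2^{-j}r_0$, and along these radii
  \[
    r^{-2}\Bigl|\int_\Omega g\,\eta_r\,dx\Bigr|
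    =r^{-2}|(q\nabla w,\nabla\eta_r)|
    \le Cr^{-3}\|\nabla w\|_{L^1(B_r)}\le C\varepsilon(r)E(r)\to0.
  \]
  The left hand side tends to $|g(x_0)|\int\eta\,dx$, so $g(x_0)=0$.
\end{proof}

\begin{corollary}\label{cor:lambda}
  In Theorem~\ref{thm:conv}, $\bar\lambda=-f$ a.e.\ on $A$, $\bar\lambda=0$
  a.e.\ on $\Omega\setminus A$, and $\bar\lambda_k\to\bar\lambda$ strongly in
  $L^2(\Omega)$.
\end{corollary}
\begin{proof}
  We have $\bar\lambda\le M$, so Lemma~\ref{lem:local} with $w=\bar u-\psi$ gives
  $f+\bar\lambda=0$ on $A$. By~\eqref{eq:sys:state}, $\bar\lambda=0$ off $A$. As
  in~\cite[Lemma~3.5]{SW}, we test the state equation with
  $\bar\lambda_k\in H^1_0(\Omega)$ and find
  \[
    (f+\bar\lambda_k,\bar\lambda_k)
    =-(b_{\gamma_k}\bar q_k\nabla\bar u_k,\nabla\bar u_k)\le0.
  \]
  Hence $\limsup\|\bar\lambda_k\|^2\le-(f,\bar\lambda)=\|\bar\lambda\|^2$, and
  the convergence~\eqref{eq:conv:l} is strong.
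\end{proof}

In contrast, the convergence of $\bar\mu_k$ cannot in general be improved to weak
convergence in a Lebesgue space.

\begin{example}\label{ex:mu}
  Let $u_d=\psi-1$ and $f=-F$ with a constant $F>0$. We claim that, if $F$ is
  large enough, no limit $\bar\mu$ in Theorem~\ref{thm:system} belongs to
  $L^1(\Omega)$. Since the theorems apply to every subsequence, it follows that
  no subsequence of $(\bar\mu_k)$ converges weakly in $L^s(\Omega)$ for any
  $s\ge1$.

  First, $|A|>0$ for large $F$. Otherwise $\bar\lambda=0$, and
  testing~\eqref{eq:sys:state} with $\bar u\ge\psi$ gives
  $q_{\min}\|\nabla\bar u\|^2\le F|\psi||\Omega|$. Testing with a fixed
  $\varphi\in C_c^\infty(\Omega)$ of integral one then gives
  \[
    F\le q_{\max}\|\nabla\varphi\|\,\bigl(F|\psi||\Omega|/q_{\min}\bigr)^{1/2},
  \]
  which fails for large $F$. Fix such an $F$. Once $\gamma_k\ge M$,
  Lemma~\ref{lem:bounds} gives $\bar u_k\ge u_d$, and testing~\eqref{eq:adj} with
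  $\min(\bar p_k,0)$ shows $\bar p_k\ge0$. Thus $\bar p\ge0$ and $\bar\mu\ge0$.

  Suppose that $\bar\mu\in L^1(\Omega)$. Then
  $g=-\nabla\cdot(\bar q\nabla\bar p)=\bar u-u_d-\bar\mu$ is integrable and
  bounded from above. On $A$, we have $\bar\lambda=F$ by
  Corollary~\ref{cor:lambda}, hence $\bar p=0$ by~\eqref{eq:sys:compl}, and hence
  $g=0$ by Lemma~\ref{lem:local}, all almost everywhere. On the nonempty open set
  $\Omega\setminus A$, we have $\bar\mu=0$ and so $g\ge1$. Thus $\bar p$ is a
  nonnegative weak supersolution on a domain and vanishes on a set of positive
  measure. By the strong maximum principle~\cite[Theorem~8.19]{GT}, such a
  function vanishes identically. This contradicts $g\ge1$ on
  $\Omega\setminus A$.
\end{example}

\end{document}
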